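# Public Weight Jitter Acts as Private Noise: The Exact Invertibility of Deterministic Instance Encoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Instance encoding releases an embedding in place of sensitive data. Many practical encoders are deterministic neural networks, and for these the best Fisher-information bound on reconstruction error is zero unless the network ignores a fixed linear subspace. We determine the asymptotic reconstruction error of every encoder whose last-layer weights include a Gaussian component, drawn once and shown to the attacker. Apart from boundedness, the trained network, the data prior and the norm-based metric are arbitrary. Such an encoder is as invertible as a randomized *twin*, whose noise levels solve a two-variable min–max problem. The resulting lower bound is attained given vanishing side information per output coordinate. Its error term decays polynomially in the embedding dimension and does not depend on the input dimension, width or depth. The result holds with no added noise when the features have more dimensions than the embedding, in a quantitative sense. As a consequence, spectral bounds for noisy encoders extend to deterministic nonlinear ones.

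## 1 Introduction

A client that uses a remote model must send something about its data to the server. In *instance encoding* [3], it sends an embedding and hopes that the input cannot be recovered from it. Several schemes that passed empirical tests were later broken [3, 4], so one wants guarantees against every attacker.

Maeng et al. [2] obtained such a guarantee from the van Trees inequality, for encoders that add noise. Hwang, Li and Maeng [1] tightened it using the encoder's spectrum, extended it to other norm-based metrics, and gave a noise-free version. Two questions remain. First, what protects a deterministic *nonlinear* encoder, whose discarded directions change from input to input? Second, what is the true reconstruction error? For deep encoders, [1] reports a gap between bounds and attacks and leaves open which side is responsible.

We answer both questions asymptotically, in the spirit of smoothed analysis [18]. Take any trained encoder, perturb its last layer once with Gaussian weights, and publish the result. We call this perturbation *jitter*. Although the attacker knows the jitter, it multiplies features that the attacker does not know, and the product behaves like fresh noise. Our contributions are:

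- A formula for the information leaked by a jittered encoder, with an error independent of all dimensions except that of the embedding (Theorem 1).
- An extension to encoders that add no noise (Theorem 2).
- Matching lower and upper bounds on reconstruction error, for mean-squared error (MSE) and other norm-based metrics (Theorem 3).
- A version of the noisy spectral bound of [1] for deterministic encoders, with an explicit effective noise level (Corollary 1).
- A weaker bound with no error term, for use at realistic dimensions (Theorem 4).

## 2 Background: Instance Encoding

**Types of encoders.** An encoder is usually the first part of a neural network, followed by a compression layer. Its weights may be trained or random, and it may or may not add noise [1]. Our model includes all these choices, provided the compression layer has a Gaussian component.

**Theoretical arguments for instance encoding.** Carlini et al. [3] proved barriers to combining utility with indistinguishability, which leaves non-invertibility as the natural goal. Besides the Fisher bounds [1, 2], there are reconstruction bounds based on differential privacy [5], mutual information [6] and source entropy [7]. These bound the attacker's success but do not determine it.

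**Exact formulas for random measurements.** For a signal with independent coordinates and a centered Gaussian matrix, the mutual information was predicted in [8, 9] and proved in [10, 11]. Extensions cover priors generated by random layers [12]. Gaussian matrices with an arbitrary mean are understood for Gaussian signals [13]. Nonlinear Gaussian encoders have been studied by the non-rigorous replica method [14, 15]. We need an arbitrary prior, an arbitrary trained nonlinear part, and features that may far outnumber the outputs.

Our proof uses the adaptive interpolation of Barbier and Macris [16] and the Hamilton–Jacobi viewpoint of Mourrat and coauthors [17]. To identify the limit, such proofs typically use a decoupled problem that either splits into two independent parts [11] or is jointly convex [17]. A trained network destroys both properties. We replace them with a monotone fixed-point argument.

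## 3 Determining the Encoder's Leakage Through a Randomized Twin

**Threat model.** The input is $X\sim\mu$, and the embedding is
$$
e_\sigma=f(X)+A\varphi(X)+\sigma\xi\ \in\mathbb R^m. \tag{1}
$$
The maps $f$ and $\varphi$ are fixed. The matrix $A\in\mathbb R^{m\times w}$ and the vector $\xi$ have independent standard Gaussian entries. The attacker knows $\mu,f,\varphi$ **and $A$**, and has unlimited computation. The matrix is drawn once, so $\sigma=0$ gives a deterministic, fully public encoder. Examples include:

- a trained network $A_0\varphi_0(x)$ with last layer changed to $A_0+\eta A$, so that $f=A_0\varphi_0$ and $\varphi=\eta\varphi_0$;
- a network with a random last layer, so that $f=0$;
- any encoder $f$ with a random skip connection, $\varphi(x)=\eta x$.

An attack $\hat x$ is scored by $\|\Psi(\hat x)-\Psi(X)\|^2$. For MSE in $d$ dimensions, $\Psi(x)=x/\sqrt d$.

**Assumption 1.** The maps $f,\varphi,\Psi$ are measurable and take values in Euclidean spaces, with $\|f\|^2\le m$, $\|\varphi\|\le1$ and $\|\Psi\|\le1$.

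This assumption stands everywhere except in Theorem 4. It requires neither differentiability nor a density for $\mu$. We write $\operatorname{mmse}(g\mid O)=\mathbb E\|g(X)-\mathbb E[g(X)\mid O]\|^2$. Entropies, informations and risks involving $e_\sigma$ are computed for fixed $A$, and $\mathbb E_A$ averages over $A$. The letter $C$ denotes absolute constants.

### 3.1 Bounds from Prior Work (Hwang et al. [1])

Let $G(x)$ be the Gram matrix of the encoder's Jacobian, and let $S$ be the Fisher information matrix of the prior. Under regularity conditions, [1] proves
$$
\mathbb E\|\hat x-X\|^2\ge\operatorname{Tr}\big((\mathbb E[G]/\sigma^2+S)^{-1}\big). \tag{2}
$$
For $\sigma=0$, the right side is replaced by $\operatorname{Tr}((U^\top SU)^{-1})$, where $U$ is an orthonormal basis of the null space of $\mathbb E[G]$.

**Limitations.** That null space consists of directions that the encoder ignores at *every* input. A nonlinear encoder can have full-rank $\mathbb E[G]$ even when $m=1$, and the noise-free bound is then zero. Neither bound comes with a matching attack for general encoders and priors.

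### 3.2 The Leakage Formula

The *twin* with parameters $(\tau,v)$ has no matrix $A$. It releases two observations with fresh Gaussian noise:
$$
Y_v=f(X)+\sqrt v\,\xi,\qquad W_\tau=\sqrt{m\tau}\,\varphi(X)+Z.
$$
For later use, we also allow a *hint*
$$
B_\gamma=\sqrt{m\gamma}\,\Psi(X)+Z'.
$$
Here $Z,Z'$ are independent standard Gaussian vectors. The hint carries at most $\gamma m/2$ nats.

Let $i_x^\gamma(\tau,v)$ be the Kullback–Leibler divergence of the law of $(Y_v,W_\tau,B_\gamma)$ given $X=x$ from its unconditional law. Define
$$
P^\gamma(x)=\min_{0\le\tau\le\sigma^{-2}}\ \max_{\sigma^2\le v\le3}\left[\frac{i_x^\gamma(\tau,v)}m+\frac12\log\frac v{\sigma^2}-\frac{\tau(v-\sigma^2)}2\right]. \tag{3}
$$
All proofs are in Appendix A.

**Theorem 1 (Leakage formula).** *For every prior, $0<\sigma\le1$ and $0\le\gamma\le1$,*
$$
\mathbb E_A\left|\frac1mI(X;e_\sigma,B_\gamma)-\mathbb E\,P^\gamma(X)\right|\le C\sigma^{-C}m^{-1/160}.
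$$

The absolute value is inside $\mathbb E_A$, so the formula describes most individual encoders. The optimization is inside the expectation over $X$, so different inputs can receive different amounts of protection.

To interpret the twin, split $\varphi(X)$ into the attacker's estimate and a residual. The attacker can subtract $A$ times the estimate. What remains, $A$ times the residual, acts as output noise and raises the variance from $\sigma^2$ to $v$. In exchange, the jitter measures the features, and $W_\tau$ accounts for that leak.

### 3.3 The Case of Zero Noise

Without noise, some condition on the data is necessary. If $X$ takes finitely many values with distinct features, then $e_0$ almost surely identifies it. We assume that the features have more than $m$ dimensions, in the energy sense used in projection theorems [19, 20].

**Assumption 2.** For some $r\ge m+10$ and $\rho>0$, independent $X,X'\sim\mu$ satisfy
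$$
\mathbb E\|\varphi(X)-\varphi(X')\|^{-r}\le\rho^{-r}.
$$

For example, suppose that images are smoothed with noise of variance $\sigma_s^2$, as in [1, 2], and that $\varphi$ includes a skip connection $\eta x$. For even $r<d$, one can take $\rho=\eta\sigma_s\sqrt{2(d-r)}$. Conditioning the smoothing noise on a ball of probability at least $1/2$ makes the inputs bounded and multiplies the expectation by at most four.

**Theorem 2 (Removing the noise).** *Under Assumption 2, for $0<\sigma\le1$ and $0\le\gamma\le1$,*
$$
\frac1m\,\mathbb E_A\big|h(e_\sigma\mid B_\gamma)-h(e_0\mid B_\gamma)\big|\le(C/\rho)^{4r/(r-m)}\,\sigma .
$$

Since $I(X;e_\sigma,B_\gamma)=I(X;B_\gamma)+h(e_\sigma\mid B_\gamma)-h(\sigma\xi)$, formula (3) also gives the entropy of the deterministic embedding. Here $\sigma$ is only a regularizer in the formula. If $\rho$ and $1-m/r$ stay bounded away from zero, taking $\sigma$ to be a small negative power of $m$ makes both errors polynomially small.

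## 4 Reconstruction Error for MSE and Other Metrics

### 4.1 Matching Bounds for a General $\Psi$

For an observation $O$, define
$$
R_\gamma(O)=\frac1\gamma\int_0^\gamma\operatorname{mmse}(\Psi\mid O,B_g)\,dg.
$$
Every attack that sees only $e$ satisfies
$$
\mathbb E\|\Psi(\hat x)-\Psi(X)\|^2\ \ge\ R_\gamma(e)\ \ge\ \operatorname{mmse}(\Psi\mid e,B_\gamma). \tag{4}
$$
So $R_\gamma(e)$ is a lower bound that becomes achievable once the hint is supplied. For MSE, the posterior mean achieves it. For nonlinear $\Psi$, an estimate of $\Psi(X)$ achieves it, and a posterior sample of $X$ is within a factor of two.

**Theorem 3 (Reconstruction formula).** *Let $0<\sigma,\gamma\le1$, and consider either of two settings:*

- *$e=e_\sigma$ and $\delta=C\sigma^{-C}m^{-1/160}$;*
- *$e=e_0$, Assumption 2 holds, and $\delta=C\sigma^{-C}m^{-1/160}+(C/\rho)^{4r/(r-m)}\sigma$.*

*Put $R^*=\frac2\gamma\,\mathbb E[P^\gamma(X)-P^0(X)]$.*

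*(a) We have $\mathbb E_A|R_\gamma(e)-R^*|\le\delta/\gamma$.*

*(b) The inputs can be partitioned into at most $\exp(C\sigma^{-C}m^{4/5})$ classes, with conditional priors $\nu$ and probabilities $p_\nu$, so that*
$$
\left|R^*-\sum_\nu p_\nu\,\frac1\gamma\int_0^\gamma\operatorname{mmse}_\nu(\Psi\mid Y_v,W_\tau,B_g)\,dg\right|\le\frac\delta\gamma.
$$
*For each $\nu$ and $g$, the pair $(\tau,v)$ optimizes (3) with $i_x^\gamma$ replaced by $I_\nu(X;Y_v,W_\tau,B_g)$. It can be chosen to satisfy*
$$
v=\sigma^2+\operatorname{mmse}_\nu(\varphi\mid Y_v,W_\tau,B_g),\qquad
\tau=\frac1v-\frac{\operatorname{mmse}_\nu(f\mid Y_v,W_\tau,B_g)}{mv^2}. \tag{5}
$$

With $\gamma=\sqrt\delta$, both the error and the hint's information per output coordinate vanish as $\delta\to0$. Equation (5) identifies what protects the input: *the effective noise variance is the attacker's remaining uncertainty about the jittered features*, plus any noise actually added. When (5) has several solutions, (3) selects the correct one.

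### 4.2 Spectral Bounds with Zero Noise

Under Assumption 2, the effective noise stays positive as $\sigma\to0$.

**Corollary 1 (Noise-free spectral bound).** *In the second setting of Theorem 3, let $v_0=(\rho/60)^{2r/(r-m)}$. Then*
$$
\mathbb E_A\operatorname{mmse}(\Psi\mid e_0)\ge\operatorname{mmse}(\Psi\mid Y_{v_0},W_{1/v_0},B_\gamma)-\delta/\gamma .
$$
*If $\Psi(x)=x/\sqrt d$ and the twin satisfies the van Trees conditions of Appendix A.1, every attack on the deterministic encoder obeys*
$$
\frac{\mathbb E\|\hat x-X\|^2}d\ge\frac1d\operatorname{Tr}\left(\Big(\frac{\mathbb E[G]}{v_0}+S+\frac{m\gamma}dI_d\Big)^{-1}\right)-\frac\delta\gamma ,
$$
*where both expectations include $A$.*

Up to the vanishing terms, this is the *noisy* bound (2), with $\sigma^2=v_0$, applied to an encoder that adds no noise. Its main term is positive even when $\mathbb E[G]$ has full rank.

## 5 Practical Considerations

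### 5.1 A Bound Without an Error Term

The rates above are not optimized and are too slow to certify an encoder of realistic size. The following bound gives up exactness in return for explicit constants.

**Theorem 4 (Finite-size bound).** *Let $2\le m<d$. Suppose that $X\in\mathbb R^d$ has finite differential entropy, that $X,f(X),\varphi(X)$ have finite second moments, and that $\|\varphi(x)-\varphi(x')\|\ge\eta\|x-x'\|$ for some $\eta>0$. Define the entropy power and the output power by*
$$
N_X=\frac{\exp(2h(X)/d)}{2\pi\mathrm e},\qquad \mathcal P=\frac1m\,\mathbb E_A\operatorname{Tr}\operatorname{Cov}(e_0\mid A).
$$
*Then, on average over $A$, every attack on $e_0$ satisfies*
$$
\frac{\mathbb E\|\hat x-X\|^2}d\ge\frac{N_X}2\Big(1-\frac md\Big)\left(\frac{\eta^2(d-m)N_X}{\mathcal P}\right)^{m/(d-m)}.
$$

The trained network enters only through its output power. For smoothed images $N_X\ge\sigma_s^2$, so no score model is needed.

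### 5.2 Scope of the Guarantees

The results do not cover weights left exactly as trained, and they require $A$ to be independent of $f$ and $\varphi$. Some restriction is unavoidable. Round one output of any encoder down to a multiple of $t$, and add a measurable injection of $x$ into $[0,t)$. This changes the encoder by less than $t$ and makes it perfectly invertible.

Evaluating (5) requires optimal denoisers for Gaussian noise. A diffusion model can estimate these, but, like a learned score, it does not provide a certificate. Unlike fresh noise, jitter cannot be averaged away by encoding the same input repeatedly.

## 6 Evaluation in Closed Form

We ran no experiments. The following are two consistency checks and a direct calculation.

**Random last layer.** If $f=0$, then (5) gives $\tau=1/v$. For independent features, the objective becomes the replica-symmetric potential of [9, 10].

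**Gaussian inputs.** Formally take $X\sim\mathcal N(0,I_d/d)$, $\varphi(x)=x$ and $f(x)=A_0x$. The twin's mutual information is
$$
\tfrac12\log\det\big(I_d+(A_0^\top A_0/v+m\tau I_d)/d\big),
$$
and we recover the information-plus-noise formula of [13]. For $A_0=0$, $m<d$ and $\sigma\to0$, the error is $1-m/d$. This agrees with the noise-free bound of [1], which is tight in that case.

**CIFAR-10 dimensions.** Let $d=3072$, with pixels in $[0,1]$ and smoothing $\sigma_s=0.1$. Then $N_X\ge0.01$ and $\operatorname{Tr}\operatorname{Cov}X\le0.26d$. Add a random skip connection carrying 1% of the output power. For every network $f$, Theorem 4 gives the following bounds for the smoothed image.

| $m$ | 32 | 128 | 512 |
|---|---|---|---|
| MSE is at least | 0.0045 | 0.0033 | 0.0008 |

The noise-free bound of [1] is zero whenever $\mathbb E[G]$ has full rank.

## 7 Conclusion

A public Gaussian perturbation of the last layer makes a deterministic encoder asymptotically equivalent, for reconstruction, to a randomized one. The equivalence determines the attacker's error up to a vanishing hint and makes existing noise-based bounds applicable. Obtaining error terms small enough for deployed encoders remains open.

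## A Appendix

### A.1 Known Results Used

Below, $Z$ is standard Gaussian. The first two facts also hold conditionally on side information.

- **I-MMSE [21].** For bounded $g$, $\frac d{dt}I(X;\sqrt t\,g(X)+Z)=\frac12\operatorname{mmse}(g\mid\sqrt t\,g(X)+Z)$.
- **Heat flow [22].** Let $q_v$ be the density of a bounded random vector plus $\sqrt vZ$, and let $\zeta=\nabla\log q_v$. Then $\partial_vh(q_v)=\frac12\mathbb E\|\zeta\|^2$ and $\partial_v\mathbb E\|\zeta\|^2=-\mathbb E\|\nabla\zeta\|_F^2$.
- **Gaussian Poincaré.** $\operatorname{Var}g(Z)\le\mathbb E\|\nabla g(Z)\|^2$.
- **Donsker–Varadhan.** $\mathbb E_Pg\le\mathrm{KL}(P\|Q)+\log\mathbb E_Q\exp g$.
- **Van Trees, as stated in [1, Lemma 1].** Suppose the joint density $p(y,x)$ is absolutely continuous in $x$, and $x\,p(y,x)\to0$ as $\|x\|\to\infty$. Let $\mathcal I(x)$ be the observation's Fisher information matrix. If $\mathbb E\mathcal I+S$ exists and is nonsingular, then $\mathbb E\|\hat x-X\|^2\ge\operatorname{Tr}((\mathbb E\mathcal I+S)^{-1})$.

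### A.2 Interpolating Between the Encoder and Its Twin

Write $a\lesssim b$ for $a\le C\sigma^{-C}b$, and use $O(\cdot)$ in the same sense. Expectations now include $A$.

Fix a prior $\nu$ and a hint strength $\gamma$. For $p=(s,\tau,v)$, let
$$
O_p=(A,Y,W_\tau,B_\gamma),\qquad Y=f(X)+\sqrt s\,A\varphi(X)+\sqrt v\,\xi .
$$
The encoder is $p=(1,0,\sigma^2)$, and the twin is $s=0$. Put
$$
I_\nu(p)=I(X;O_p),\qquad U(p)=\frac{I_\nu(p)}m+\frac12\log\frac v{\sigma^2}.
$$
Boundedness and Gaussian tails make $U$ smooth for $s,\tau,\gamma\ge0$ and $v>0$. They also justify the differentiations and integrations by parts below.

Let $\langle\cdot\rangle$ denote the posterior average, and let $q(y)$ be the density of $Y$ given $(A,W_\tau,B_\gamma)$. With derivatives taken in $y$, define
$$
\zeta=\nabla\log q=-\frac{\langle\xi\rangle}{\sqrt v},\qquad K=-\operatorname{div}\zeta=\frac{m-\operatorname{Tr}\operatorname{Cov}(\xi\mid O_p)}v,
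$$
$$
b=\langle\varphi\rangle,\qquad V=\langle\|\varphi-b\|^2\rangle,\qquad M=\mathbb EV,\qquad J=\frac{\mathbb EK}m=\frac{\mathbb E\|\zeta\|^2}m.
$$

**Lemma 1.** *The following hold.*

1. *$2\partial_\tau U=M\in[0,1]$ and $2\partial_vU=J\in(0,1/v]$.*
2. *$\partial_\tau M\le0$, $\partial_vJ<0$, and $\partial_\tau J=\partial_vM=\mathbb E\|\nabla b\|_F^2\ge0$.*
3. *$2\partial_sU=MJ+\mathcal E$, where $m\mathcal E=\mathbb E[(V-M)K]-\partial_vM$.*

*Proof.* Part 1 and $\partial_vJ<0$ follow from A.1. Data processing gives $\partial_\tau M\le0$, and equality of mixed partials gives $\partial_\tau J=\partial_vM$. Both $q$ and $qb$ solve the heat equation in $v$, so
$$
\partial_v\int\frac{\|qb\|^2}q=\int\Big(b\cdot\Delta(qb)-\tfrac12\|b\|^2\Delta q\Big)=-\int q\|\nabla b\|_F^2 .
$$
Since $M=\mathbb E\|\varphi\|^2-\mathbb E\|b\|^2$, this proves part 2.

For part 3, regard $q$ as a function of $\tilde A=\sqrt sA$. Then $2m\,\partial_sU=\mathbb E\,\Delta_{\tilde A}h(q)$. With $n=\langle\|\varphi\|^2\rangle$, direct differentiation gives
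$$
\partial_{\tilde A_{ij}}q=-\partial_{y_i}(qb_j),\qquad \Delta_{\tilde A}q=\Delta_y(qn).
$$
Therefore
$$
\begin{aligned}
\Delta_{\tilde A}h(q)&=-\int\Delta_y(qn)\log q-\int q\,\|\zeta b^\top+\nabla b\|_F^2\\
&=\int q\big(V\|\zeta\|^2+\zeta\cdot\nabla V-\|\nabla b\|_F^2\big)\\
&=\int q\big(VK-\|\nabla b\|_F^2\big).
\end{aligned}
$$
We used $V=n-\|b\|^2$ and integrated by parts. Now take expectations and apply part 2. ∎

### A.3 Reducing to Priors with Concentrated Information

Let $\mathcal B=[0,1]\times[0,3\sigma^{-2}]\times[\sigma^2,5]$. Write $(Y/\sqrt v,W_\tau,B_\gamma)=\kappa(X)+N$, with $N$ standard Gaussian. The information density is
$$
\iota_p^\nu=-\log\int\exp\big(\tfrac12\|N\|^2-\tfrac12\|N'\|^2\big)\,\nu(dx'),\qquad N'=N+\kappa(X)-\kappa(x').
$$
Its mean under $\nu$ is $I_\nu(p)$.

**Lemma 2.** *For every prior $\nu$ and $p,p'\in\mathcal B$, with square roots taken coordinatewise,*
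$$
\mathbb E|\iota_p^\nu-\iota_{p'}^\nu|\lesssim m\|\sqrt p-\sqrt{p'}\|,\qquad
\mathbb E\operatorname{Var}(\iota_p^\nu\mid X)\lesssim m,\qquad
\operatorname{Var}\mathbb E[\iota_p^\nu\mid A]\lesssim m.
$$

*Proof.* If $X'$ is a posterior sample, then $(A,X',N')$ has the same law as $(A,X,N)$. Let a dot denote a derivative in $\sqrt s$, $\sqrt\tau$ or $\sqrt v$. Both $\mathbb E\|\kappa(X)\|^2$ and $\mathbb E\|\dot\kappa(X)\|^2$ are $O(m)$. Moreover,
$$
\dot\iota=\big\langle N\cdot\dot\kappa(X)+(\kappa(X)-\kappa(X'))\cdot\dot\kappa(X)-N'\cdot\dot\kappa(X')\big\rangle .
$$
Since $N$ is independent of $(A,X)$, the first and last terms have absolute mean $O(\sqrt m)$. The middle term has absolute mean $O(m)$. This proves the first bound.

Let $\xi'$ be the first block of $N'$. Then
$$
\nabla_N\iota=\langle\kappa(X)-\kappa(X')\rangle,\qquad
\nabla_A\iota=\sqrt{s/v}\,\big\langle\xi'(\varphi(X)-\varphi(X'))^\top\big\rangle .
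$$
Both have mean squared norm $O(m)$. Gaussian Poincaré gives the other two bounds. ∎

For a general prior, $\iota$ still fluctuates with $X$. We remove these fluctuations by conditioning on a short label.

**Lemma 3.** *There is a partition of the inputs into $\exp(O(m^{4/5}))$ classes with the following property. For a class with prior $\nu$ and probability $p_\nu>0$, put $k=\log(1/p_\nu)$ and $\varepsilon=m^{-1/5}+k/m$. For both hint strengths $0$ and $\gamma$, throughout $\mathcal B$,*
$$
\mathbb E_\nu|\iota_p^\nu-I_\nu(p)|\lesssim\varepsilon m, \tag{6}
$$
$$
|i_x(\tau,v)-I_\nu(0,\tau,v)|\lesssim\varepsilon m\quad\text{for every }x\text{ in the class}. \tag{7}
$$
*The average of $\varepsilon$ over classes is $O(m^{-1/5})$.*

*Proof.* Extend $i_x$ by setting $i_x(p)=\mathbb E[\iota_p^\mu\mid X=x]$. Convexity of divergence gives
$$
0\le i_x(p)\le\tfrac12\,\mathbb E_A\int\|\kappa(x)-\kappa(x')\|^2\mu(dx')\lesssim m .
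$$
Take a product grid in $\mathcal B$, including the endpoints, with mesh at most $m^{-1/5}$ in the coordinates $\sqrt p$ and with $O(m^{3/5})$ points. Classify $x$ by the integers $\lfloor i_x(p)\rfloor$ at all grid points and both hint strengths. The logarithm of the number of classes is $O(m^{3/5}\log(2m))=O(m^{4/5})$. This also bounds the average of $k$, which is the entropy of the class label.

The difference $\iota_p^\mu-\iota_p^\nu$ is the log-likelihood ratio of $O_p$ under $\nu$ against $\mu$. It is at most $k$ and has nonnegative mean under $\nu$, so its absolute mean is at most $2k$. At a grid point, $i_x(p)$ varies by at most one within the class. Hence
$$
|i_x(p)-I_\nu(p)|\le1+k,\qquad \mathbb E_\nu\big|\mathbb E[\iota_p^\nu\mid X]-I_\nu(p)\big|\le1+3k .
$$
The second bound of Lemma 2 now gives (6) on the grid, and the first extends it to $\mathcal B$.

By data processing, $i_x(0,\tau,v)$ is nondecreasing in $\tau$ and nonincreasing in $v$. It therefore lies between its values at two corners of its grid cell. By Lemma 2, $I_\nu$ varies by $O(m^{4/5})$ on that cell. This proves (7). ∎

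**Lemma 4.** *For a class with $\varepsilon\le1$, the integral of $|\mathcal E|$ over $\mathcal B'=\mathcal B\cap\{\tau\le2\sigma^{-2}\}$ is $O(\varepsilon^{1/4})$.*

*Proof.* Fix $p\in\mathcal B'$ and let $\theta=\sqrt\varepsilon$. Observing an additional $W'=\sqrt{m\theta}\,\varphi(X)+Z''$ is equivalent to raising $\tau$ to $\tau+\theta$. Let $\Lambda$ be the resulting increase in information density. By (6) and I-MMSE,
$$
\mathbb E|\Lambda-\mathbb E\Lambda|\lesssim\varepsilon m,\qquad
\mathbb E\Lambda\ge\tfrac12m\theta M(\tau+\theta),\qquad
\mathbb E[\Lambda\mid O_p]\le\tfrac12m\theta V .
$$
The last inequality bounds the information in $W'$ under the posterior given $O_p$. It follows that $\mathbb E(M(\tau+\theta)-V)_+\lesssim\varepsilon/\theta$, and so
$$
\mathbb E|V-M|=2\,\mathbb E(M-V)_+\lesssim M(\tau)-M(\tau+\theta)+\varepsilon/\theta .
$$
Since $0\le M\le1$, the integral of the right side over $\mathcal B'$ is $O(\sqrt\varepsilon)$.

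We have $|V-M|\le1$ and $\mathbb EK^2\lesssim m^2$. By Cauchy–Schwarz, $|\mathbb E[(V-M)K]|/m$ integrates to $O(\varepsilon^{1/4})$. The nonnegative term $\partial_vM/m$ integrates to $O(1/m)$. ∎

### A.4 Proof of Theorem 1

For one class, put $U^*=U(1,0,\sigma^2)$ and
$$
\Theta(\tau,v)=U(0,\tau,v)-\tfrac12\tau(v-\sigma^2),\qquad
P_\nu^\gamma=\min_{0\le\tau\le\sigma^{-2}}\max_{\sigma^2\le v\le3}\Theta(\tau,v).
$$
By Lemma 1, $\Theta$ is concave in $v$ and $O(1)$-Lipschitz on the ranges used below.

**Lemma 5.** $|U^*-P_\nu^\gamma|\lesssim\varepsilon^{1/32}$.

*Proof.* Both quantities are $O(1)$, so assume $\varepsilon\le1$. Put $\lambda=\varepsilon^{1/16}$.

*Step 1: two families of paths.* Fix an offset $\omega\in[0,\lambda]^2$. Each path has the form $(1-t,\tau_t,v_t)$ for $0\le t\le1$, and starts at $(1,\omega_1,\sigma^2+\omega_2)$. Dots now denote derivatives in $t$.

- For $\tau\in[0,\sigma^{-2}]$, solve $\dot\tau_t=\tau$ and $\dot v_t=M$. Put $\bar v(\tau)=v_1-\omega_2\in[\sigma^2,\sigma^2+1]$.
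- For $v\in[\sigma^2,4]$, solve $\dot\tau_t=J$ and $\dot v_t=v-\sigma^2$. Put $\bar\tau(v)=\tau_1-\omega_1\in[0,\sigma^{-2}]$.

Here $M$ and $J$ are evaluated along the path. All paths remain in $\mathcal B'$. Because $\partial_\tau M\le0$ and $\partial_vJ\le0$, comparison for scalar differential equations shows that **both $\bar v$ and $\bar\tau$ are nonincreasing**.

Lemma 1 gives
$$
2\frac{dU}{dt}=-MJ-\mathcal E+M\dot\tau_t+J\dot v_t .
$$
This equals $\tau\dot v_t-\mathcal E$ in the first family and $(v-\sigma^2)\dot\tau_t-\mathcal E$ in the second. Integrate in $t$, and remove the offsets using the Lipschitz bounds in $\tau$ and $v$. Each of $|\Theta(\tau,\bar v(\tau))-U^*|$ and $|\Theta(\bar\tau(v),v)-U^*|$ is then at most $O(\lambda)+\int_0^1|\mathcal E|\,dt$, with the integral taken along the corresponding path.

*Step 2: choosing the offset.* For each path parameter and each $t$, the flow $\omega\mapsto(\tau_t,v_t)$ is injective. Its Jacobian determinant is $\exp\int_0^t\partial_vM$ in the first family and $\exp\int_0^t\partial_\tau J$ in the second. Both are at least one. By a change of variables and Lemma 4, the average of $\int_0^1|\mathcal E|\,dt$ over $\omega$ is $O(\lambda^{-2}\varepsilon^{1/4})=O(\lambda^2)$.

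Restrict $\tau$ to the grid $\lambda\mathbb Z$ and $v$ to the grid $\sigma^2+\lambda\mathbb Z$. This leaves $O(1/\lambda)$ paths, so some single offset makes the sum of all their errors $O(\lambda)$. Fix that offset. At every grid point,
$$
|\Theta(\tau,\bar v(\tau))-U^*|\lesssim\lambda,\qquad|\Theta(\bar\tau(v),v)-U^*|\lesssim\lambda. \tag{8}
$$
The first estimate and Lipschitz continuity give $\max_v\Theta(\tau,v)\ge U^*-O(\lambda)$ for every $\tau$. Thus $P_\nu^\gamma\ge U^*-O(\lambda)$.

*Step 3: a monotone fixed point.* Let $v^+(\tau)$ be the smallest grid point that is at least $\bar v(\tau)+\sqrt\lambda$. It is at most $4$. Map each grid point $\tau$ to $\bar\tau(v^+(\tau))$, rounded down to the grid. This is a nondecreasing self-map of a finite totally ordered set, so it has a fixed point $\tau$, by the finite case of Tarski's theorem.

At this $\tau$, (8) shows that $\Theta(\tau,\cdot)$ equals $U^*+O(\lambda)$ at both $\bar v(\tau)$ and $v^+(\tau)$. The distance between these points lies in $[\sqrt\lambda,2\sqrt\lambda]$. Between them, Lipschitz continuity gives $\Theta\le U^*+O(\sqrt\lambda)$. Outside them, concavity places $\Theta$ below the line through the two values, whose slope is $O(\sqrt\lambda)$. Hence
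$$
P_\nu^\gamma\le\max_v\Theta(\tau,v)\le U^*+O(\sqrt\lambda).\qquad∎
$$

To finish, let $T$ be the class label. The chain rule gives
$$
0\le I_\mu(p)-\sum_\nu p_\nu I_\nu(p)\le H(T)\lesssim m^{4/5}.
$$
By (7),
$$
\Big|\mathbb E\,P^\gamma(X)-\sum_\nu p_\nu P_\nu^\gamma\Big|\lesssim m^{-1/5}. \tag{9}
$$
Averaging Lemma 5 over classes and using Jensen's inequality yields
$$
\big|I_\mu(1,0,\sigma^2)/m-\mathbb E\,P^\gamma(X)\big|\lesssim m^{-1/160}.
$$
The last bound of Lemma 2 shows that the normalized information fluctuates with $A$ by $O(m^{-1/2})$. ∎

### A.5 Proof of Theorem 2

We bound the Fisher information at noise variance $v\in(0,1]$ using the Fourier energy method [19, 20]. Constants here do not depend on $v$. Write $Y=e_{\sqrt v}$, fix a coordinate $i$, and condition on $O=(A_{-i},Y_{-i},B_\gamma)$. Brackets average over two independent posterior samples given $O$, and $u$ is the difference of their features.

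*Step 1: posterior samples are rarely close.* Let $L$ be the density of $(Y_{-i},B_\gamma)$ given $A_{-i}$, relative to Lebesgue measure times standard Gaussian measure. Put $j=r-m+1$, and let $n_a$ be the density of $\mathcal N(0,aI)$. Integrating over the observations and over $A_{-i}$ gives
$$
\mathbb E\big[L\langle\|u\|^{-j}\rangle\big]
=\mathbb E_{\mu\otimes\mu}\Big[\|u\|^{-j}\,n_{\|u\|^2+2v}\big(f_{-i}(X)-f_{-i}(X')\big)\exp\big(m\gamma\,\Psi(X)\cdot\Psi(X')\big)\Big].
$$
The Gaussian density is at most $\|u\|^{-(m-1)}$, so this is at most $\exp(m)\rho^{-r}$.

Let $Q=n_{16}(Y_{-i})$. Then $\mathbb E[Q/L]=1$. Also $\mathbb E[1/Q]\le C^m$, because $\|f\|^2\le m$ and, given $X$, the entries of $Y-f(X)$ are independent Gaussians of variance at most two.

Put $\alpha=7/(2j)\le1/3$. Apply Hölder's inequality to the factors $L\langle\|u\|^{-j}\rangle$, $Q/L$ and $1/Q$:
$$
\mathbb E\langle\|u\|^{-7}\rangle^{1/2}\le\mathbb E\langle\|u\|^{-j}\rangle^{\alpha}\le(C^m\rho^{-r})^\alpha\le(C/\rho)^{4r/(r-m)}=:\Gamma .
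$$
Since $\rho\le2$, we may assume $\Gamma\ge1$.

*Step 2: each output has a smooth conditional density.* Let $q$ be the density of $Y_i$ given $O$ and the row $A_i$. Its Fourier transform satisfies
$$
\mathbb E_{A_i}|\hat q(t)|^2\le\big\langle\exp(-t^2\|u\|^2/2)\big\rangle .
$$
Fourier inversion and Cauchy–Schwarz give $\|q''\|_\infty\le C\big(\int(t^4+t^6)|\hat q|^2dt\big)^{1/2}$. Since $\|u\|\le2$, Step 1 implies $\mathbb E\|q''\|_\infty\le C\Gamma$.

As $q\ge0$, Taylor's theorem gives $(q')^2\le2q\|q''\|_\infty$. The region $|Y_i|\le v^{-1/2}$ therefore contributes at most $C\Gamma v^{-1/2}$ to $\mathbb E(q'/q)^2$.

The score $q'/q$ is a conditional expectation of $-\xi_i/\sqrt v$, so its fourth moment is at most $3/v^2$. By Cauchy–Schwarz and Markov's inequality, the remaining region contributes at most $(3\,\mathbb EY_i^2/v)^{1/2}$.

*Step 3: integrating.* The score $q'/q$ is the $i$th coordinate of the score of $Y$ given $(A,B_\gamma)$. Since $\mathbb E\|Y\|^2\le3m$, summing over $i$ gives
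$$
\partial_v\,\mathbb E_Ah(e_{\sqrt v}\mid B_\gamma)\le C\Gamma m\,v^{-1/2}.
$$
For each $A$, these entropies decrease to $h(e_0\mid B_\gamma)$ as $v\downarrow0$. Indeed, adding noise increases entropy, and relative entropy to a Gaussian is lower semicontinuous. Integrating over $0<v\le\sigma^2$ proves the theorem. ∎

### A.6 Proof of Theorem 3

(a) For fixed $A$, I-MMSE gives
$$
\tfrac12m\gamma\,R_\gamma(e)=I(X;B_\gamma\mid e)=I(X;B_\gamma)+h(e\mid B_\gamma)-h(e).
$$
For $e=e_\sigma$, this equals $I(X;e,B_\gamma)-I(X;e)$. Apply Theorem 1 with hint strengths $\gamma$ and $0$. For $e=e_0$, also apply Theorem 2 to both entropies.

(b) Use the partition of Lemma 3. By (9), it suffices to compute $P_\nu^\gamma-P_\nu^0$.

At hint strength $g$, strict concavity gives a unique maximizer $v$ of $\Theta(\tau,\cdot)$. Thus $F(\tau,g)=\max_v\Theta(\tau,v)$ is continuously differentiable, with
$$
2\partial_\tau F=M-(v-\sigma^2),\qquad 2\partial_gF=\operatorname{mmse}_\nu(\Psi\mid Y_v,W_\tau,B_g).
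$$
The function $P_\nu^g=\min_\tau F(\tau,g)$ is Lipschitz. Wherever it is differentiable, its derivative equals $\partial_gF$ at any minimizer. Integrating in $g$ gives the stated formula.

It remains to verify (5), which reads $v=\sigma^2+M$ and $\tau=J$. Let $\tau$ be a minimizer.

If $v>\sigma^2$, maximality gives $\tau\le J\le1/v<\sigma^{-2}$. Minimality then gives $M\ge v-\sigma^2$, so $v\le2$. Thus $v$ is interior, and $\tau=J>0$. Hence $\tau$ is also interior, and $M=v-\sigma^2$.

If $v=\sigma^2$, maximality gives $\tau\ge J>0$, and minimality forces $M=0$. The posterior is equivalent to the prior, so $\varphi$ is constant $\nu$-almost surely and $W_\tau$ is uninformative. Replacing $\tau$ by $J$ then changes neither the optimal value nor the risk. ∎

### A.7 Proof of Corollary 1

Classes with $k>m$ have total probability at most $H(T)/m\lesssim m^{-1/5}$. Consider any other class, a strength $g\le\gamma$, and the optimizer in (5).

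Taking $\tau=0$ and using the Gaussian capacity bound gives $P_\nu^g\le\frac12+\frac12\log(4/\sigma^2)$. Since $\tau v\le1$ at the optimizer, the twin's information there satisfies
$$
I_\nu\le m+\tfrac m2\log(4/v).
$$
Let $X'$ be a posterior sample and $u=\varphi(X)-\varphi(X')$. Then $\mathbb E\|u\|^2=2M\le2v$ and $I(X;X')\le I_\nu$. Jensen's inequality, Donsker–Varadhan and $\nu\le\exp(k)\mu$ give
$$
\frac r2\log\frac1{2v}\le\mathbb E\log\|u\|^{-r}\le I_\nu+2k+r\log\frac1\rho .
$$
Rearranging gives $(r-m)\log(1/v)\le r\log(8\exp(6)/\rho^2)$. Hence $v\ge v_0$ and $\tau\le1/v_0$.

The twin for this class is therefore a degraded version of $O^\circ=(Y_{v_0},W_{1/v_0})$. By Theorem 3, up to an error $C\delta/\gamma$, the quantity $\mathbb E_AR_\gamma(e_0)$ is at least
$$
\frac2{m\gamma}I(X;B_\gamma\mid O^\circ,T)\ge R_\gamma(O^\circ)-\frac{2H(T)}{m\gamma}.
$$
We have $\operatorname{mmse}(\Psi\mid e_0)\ge R_\gamma(e_0)$ and $R_\gamma(O^\circ)\ge\operatorname{mmse}(\Psi\mid O^\circ,B_\gamma)$. Enlarging the constant in $\delta$ proves the first claim.

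For the second, let $Df$ and $D\varphi$ be the Jacobians. Then $\mathbb E_AG=Df^\top Df+m\,D\varphi^\top D\varphi$. The Fisher information matrix of $(O^\circ,B_\gamma)$ is thus $\mathbb E_AG/v_0+(m\gamma/d)I_d$. Apply van Trees. ∎

### A.8 Proof of Theorem 4

This is an entropy form of Kaufman's energy argument [19]. First add noise $\sigma>0$. Let $X'$ be a posterior sample given $(A,e_\sigma)$, and let $D$ be the optimal MSE per coordinate. Then $\mathbb E\|X-X'\|^2=2dD$.

Write $\ell_x$ for the density of the embedding given $(A,x)$, write $q$ for its density given $A$, and identify $\mu$ with its density. Relative to the law of $A$ times Lebesgue measure, $(A,e_\sigma,X,X')$ has density $\mu(x)\mu(x')\ell_x\ell_{x'}/q$. Also,
$$
\mathbb E_A\int\ell_x\ell_{x'}=n_{\|\varphi(x)-\varphi(x')\|^2+2\sigma^2}\big(f(x)-f(x')\big)\le\big(2\pi\eta^2\|x-x'\|^2\big)^{-m/2}.
$$
For $a>0$, the function
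$$
\mu(x)\,\ell_x\ell_{x'}\,(2\pi\eta^2)^{m/2}\exp\big(-\|x-x'\|^2/(2a)\big)/Z_a
$$
therefore has total mass at most one, where
$$
Z_a=\int\|z\|^{-m}\exp\big(-\|z\|^2/(2a)\big)\,dz\le(2\pi)^{d/2}a^{(d-m)/2}(d-m)^{-m/2}.
$$
This estimate uses the gamma-function inequality $\Gamma(y+t)\ge y^t\,\Gamma(y)$ for $t\ge1$, with $y=(d-m)/2$ and $t=m/2$.

The relative entropy of the true density with respect to this function is nonnegative. Hence
$$
h(X)\le\mathbb E_Ah(e_\sigma)+\frac{dD}a+\log Z_a-\frac m2\log(2\pi\eta^2).
$$
Use $\mathbb E_Ah(e_\sigma)\le\frac m2\log\big(2\pi\mathrm e(\mathcal P+\sigma^2)\big)$ and choose $a=2dD/(d-m)$. This gives
$$
d\log N_X\le m\log\frac{\mathcal P+\sigma^2}{\eta^2(d-m)}+(d-m)\log\frac{2dD}{d-m}.
$$
Finally, the optimal noise-free estimator can be approximated in $L^2$ by bounded continuous functions of $(A,e_0)$. So $\limsup_{\sigma\to0}D$ is at most the optimal noise-free MSE. Letting $\sigma\to0$ and rearranging completes the proof. ∎
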